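\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,graphicx}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\NReg}{\mathrm{Net\mbox{-}Reg}}
\newcommand{\NCCV}{\mathrm{Net\mbox{-}CCV}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Near-Optimal Dynamic Regret and Constraint Violation for Every Broadcast Budget in Distributed Event-Triggered Bandit Convex Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much communication a network of agents needs for convex optimization with two-point bandit feedback and time-varying inequality constraints. Given a horizon $T$, a path-length bound $\bar P$ and an expected budget of $C$ broadcasts per agent, we construct an event-triggered algorithm under which every agent has $\tO(\sqrt{T(1+P_T)}+(1+P_T)T/C)$ dynamic regret against all feasible comparator sequences of path-length $P_T\le\bar P$, and $\tO((1+\bar P)T/C)$ cumulative constraint violation. Slater's condition is not used. For $1\le P_T\le\bar P\le C$, lower bounds match both rates up to factors polynomial in the dimension, the network parameters and $\log T$. In particular, at regret $\tO(\sqrt T(1+P_T))$, the known $\mathcal O(T^{3/4})$ violation bound is replaced by the tight trade-off $\tilde\Theta(T^{3/2}/C)$ for $\sqrt T\le C\le T$. The results are information-theoretic: local computation is not restricted.
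\end{abstract}

\section{INTRODUCTION}
In bandit convex optimization, a learner repeatedly chooses a decision and sees only a few values of an unknown convex loss \cite{Flaxman,Agarwal}. Its dynamic regret is its excess loss over a comparator sequence. For comparators of path-length $P_T$, the best possible order over $T$ iterations is $\sqrt{T(1+P_T)}$, even with full information \cite{Ader}. When inequality constraints are also revealed online, the cumulative constraint violation is a second measure of performance.

For a single learner with gradient feedback, the authors of \cite{Sinha} obtain $\mathcal O(\sqrt T)$ static regret with $\mathcal O(\sqrt T\log T)$ violation. With full information in the plane, the violation is reduced to $\mathcal O(T^{1/3})$ in \cite{Bala}. Comparators that satisfy only the current constraint are treated in \cite{Supantha}. The gradient-based algorithm there has $\mathcal O(\sqrt T(1+P_T))$ regret and, given a common feasible point, $\mathcal O(T^{3/4})$ violation. A second algorithm there projects onto the constraint sets. It has optimal regret and $\mathcal O(\sqrt{T(1+P_T^*)})$ violation, where $P_T^*$ is the path-length of the constrained minimizers.

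Distributed algorithms with two-point feedback are given in \cite{Yi} and, with smaller violation under Slater's condition, in \cite{Slater}. Event-triggered communication is studied in \cite{Cao} without inequality constraints. In a related model with gradient feedback and Slater's condition, randomized triggers give $\mathcal O(T^{2/3})$ static regret and violation \cite{Pan}. The work closest to ours is that of Zhang \emph{et al.} \cite{Source}. If $\Psi_T$ is the sum of the triggering thresholds and $\kappa\in(0,1)$, their Theorem~1 bounds the expected network regret and violation by
\begin{equation}\label{old}
\mathcal O\big(T^\kappa+\sqrt{\Psi_TT}+\sqrt{T/\Psi_T}\,P_T\big)\quad\text{and}\quad\mathcal O\big(T^{1-\kappa/2}+\Psi_T^{1/4}T^{3/4}\big).
\end{equation}
That theorem does not bound the number of broadcasts, and no lower bound accompanies it.

Explicit budgets have mostly been considered without inequality constraints. Regret is traded against communication for the experts problem in \cite{Kanade}, and a schedule of $C$ communication rounds forces $\Omega(T/\sqrt C)$ static regret \cite{Wan}. For a single learner, a related line of work limits the number of decision switches, with static \cite{Kalai,Sherman} or moving \cite{Mhaisen} comparators. This paper treats regret, violation and communication together, and makes three contributions.
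\begin{itemize}
\item We give an algorithm that meets any expected budget of $C$ broadcasts per agent, with regret $\tO(\sqrt{T(1+P_T)}+(1+P_T)T/C)$ for all $P_T\le\bar P$ at once and violation $\tO((1+\bar P)T/C)$ (see Theorem~\ref{th1}). The bounds hold for each agent, and require neither Slater's condition nor a common feasible point.
\item At the regret in \eqref{old}, up to logarithms, the violation drops from $\Psi_T^{1/4}T^{3/4}$ to $\sqrt{\Psi_TT}$. Alternatively, both rates in \eqref{old} are attained with only $\Psi_T^{1/4}T^{3/4}$ broadcasts (see Corollary~\ref{co1}).
\item We prove matching lower bounds, valid even with full information and unlimited message length (see Theorem~\ref{th2}). The violation $\Omega(\bar PT/C)$ occurs although a known point satisfies all constraints. We also show that no fixed communication schedule attains our per-agent regret.
\end{itemize}

\begin{table}[ht]
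\centering
\caption{Rates up to logarithmic factors, when a common feasible point exists.}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c|c}
\hline
Reference & Problem type & Feedback & Regret & Violation & Broadcasts\\ \hline
\cite{Sinha} & Centralized & Gradients & $\sqrt T$ (static) & $\sqrt T$ & --\\
\cite{Bala} & Centralized, planar & Full & $\sqrt T$ (static) & $T^{1/3}$ & --\\
\cite{Supantha} & Centralized & Gradients & $\sqrt T(1+P_T)$ & $T^{3/4}$ & --\\
\cite{Supantha} & Centralized & Full & $\sqrt{T(1+P_T)}$ & $\sqrt{T(1+P_T^*)}$ & --\\
\cite{Yi} & Distributed & Two-point & $\sqrt T(1+P_T)$ & $T^{3/4}$ & $T$\\
\cite{Source} & Distributed & Two-point & $\sqrt{\Psi_TT}+\sqrt{T/\Psi_T}P_T$ & $\Psi_T^{1/4}T^{3/4}$ & Up to $T$\\
This paper & Distributed & Two-point & $\sqrt{T(1+P_T)}+(1+P_T)T/C$, $P_T\le\bar P$ & $(1+\bar P)T/C$ & $C$\\ \hline
\end{tabular}}
\end{table}

TABLE~I lists the rates side by side. Section~II states the problem, Section~III gives the algorithm and the results, Section~IV works through an example, and Section~V concludes. The Appendix contains the proofs.

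\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B^p$ is its unit ball, $[n]=\{1,\dots,n\}$, and $[\cdot]_+$ is the componentwise positive part. For a square matrix, $\operatorname{sym}A=(A+A^T)/2$. The symbol $\tO$ hides factors polynomial in $p$, $n$, $B$ and $\log(T/r)$, which are defined below.

\section{PROBLEM FORMULATION AND MOTIVATION}
There are $n$ agents, linked at iteration $t\in[T]$ by a directed graph $([n],\mathcal E_t)$. Agent $i$ has a loss $f_{i,t}:\X\to\mathbb R$ and a constraint function $g_{i,t}:\X\to\mathbb R^{m_i}$. It first picks a decision $x_{i,t}\in\X$ and one more query point in $\X$. It then privately sees $f_{i,t}$ and $[g_{i,t}]_+$ at these two points. Finally, it may broadcast a message, which reaches only its current out-neighbors.

Let $f_t=\frac1n\sum_if_{i,t}$, and let $g_t$ stack the functions $g_{i,t}$. A sequence $y_{[T]}=(y_1,\dots,y_T)$ in $\X$ is \emph{feasible} if $g_t(y_t)\le0$ for all $t$. Its path-length is $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$. A \emph{common feasible point} satisfies all the constraints at all iterations. Define
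\[
\Reg_i(y_{[T]})=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(y_t)\big),\qquad \CCV_i=\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\]
The metrics $\NReg$ and $\NCCV$ of \cite{Source} are the averages of these quantities over $i$.

\begin{assumption}
$\X$ is closed and convex, and $r\mathbb B^p\subseteq\X\subseteq\mathbb B^p$ for some $r>0$. Each $f_{i,t}$ and each component of $g_{i,t}$ is convex. The maps $f_{i,t}$ and $g_{i,t}$ are $1$-Lipschitz. The functions and the comparators do not depend on the agents' random draws.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs is strongly connected. The agents know $n$, $B$ and $T\ge2$.
\end{assumption}
The unit radius and Lipschitz constant are normalizations. Put $h_{i,t}=\|[g_{i,t}]_+\|$ and $h_t=\frac1n\sum_ih_{i,t}$. These functions are nonnegative, convex and $1$-Lipschitz, and $\|[g_t]_+\|\le nh_t$. If a feasible sequence exists, they are at most $2$ on $\X$.

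A large triggering threshold does not by itself guarantee few transmissions, so we count transmissions directly. An algorithm has \emph{broadcast budget} $C\in[T]$ if, on every instance, each agent broadcasts at no more than $C$ iterations in expectation. Relaying a message counts as a broadcast.

\section{DISTRIBUTED EVENT-TRIGGERED MULTISCALE ALGORITHM WITH TWO-POINT BANDIT FEEDBACK}
The agents share a distribution over $\X$ and update it once per block of about $T/C$ iterations. Updating so rarely costs a term quadratic in the sums accumulated during a block. To recover this cost, each agent announces when its own sums cross a random threshold, and all agents then bias their decisions accordingly.

\subsection{Algorithm Description}
\emph{Parameters.} Fix $C\in[T]$ and $\bar P\ge0$. With a sufficiently large absolute constant $c_0\ge4$, set
\begin{gather*}
D=nB,\quad L=\lceil(n+1)DT/C\rceil,\quad \eps=T^{-2},\quad N=p^2+2p,\quad K=\Big\lceil\log_2\frac{2\sqrt p}{r\eps}\Big\rceil,\\
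M=c_0\sqrt{p\log(pT)},\quad \lambda=\frac1{4\sqrt pM},\quad G=4NM^4,\quad \Gamma=8N(K+1),\quad \varpi_1=8pD\Gamma NG^2,\\
\alpha(P)=\min\Big\{\sqrt{\frac{1+P}T},\frac1L\Big\},\qquad \R(P)=\frac{1+P}{\alpha(P)}=\max\big\{\sqrt{T(1+P)},L(1+P)\big\},\\
\eta^*=\alpha(\bar P)/\varpi_1,\qquad \Lambda=1/(L\alpha(\bar P)).
\end{gather*}
These choices give
\begin{equation}\label{par}
M\ge3\sqrt p,\quad\lambda\le\tfrac1{12},\quad 2M^3/\lambda\le G,\quad 1\le\Lambda\le\sqrt T,\quad \varpi_1L\eta^*\Lambda=1.
\end{equation}
If $L>T$, the agents play the origin and stay silent. Otherwise, time is cut into blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $L$.

\emph{Shared distribution.} For $y\in\X$, let $\pi_y$ be the law of the string $(2^{-d}\lfloor2^dy+U_d\rfloor)_{d=1}^K$, where the $U_d$ are independent and uniform on $[0,1)^p$. Let $\Omega$ be the set of strings that have positive probability for some $y\in\X$, and attach one such $y$ to each string. In each coordinate, an entry has at most five possible values given the preceding entries, so $|\Omega|\le5^{pK}$.

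Let $\mathcal H$ consist of the step-sizes $2^{-j}\eta^*$, $j=0,1,\dots$, that are at least $\alpha(0)/(2\varpi_1)$. An \emph{expert} is a pair $e\in\mathcal I=\mathcal H\times\Omega$. It has a step-size $\eta(e)$ and an attached point $y(e)$, through which functions on $\X$ are viewed as functions on $\mathcal I$.

For $0\le d\le K$, let $\mathcal Q_d$ partition the experts by their step-size and their first $d$ entries, and put $\rho_d=4\sqrt p\,2^{-d}$. Two facts follow from the construction. First, the points in a cell of $\mathcal Q_{d-1}$ are within $\rho_d$ of each other. Second, a string drawn from $\pi_y$ has its point within $r\eps$ of $y$; in particular, the points $y(e)$ do not lie in a hyperplane.

Let $\Delta$ be the set of distributions on $\mathcal I$ whose masses are all at least $\eps/|\mathcal I|$. On $\Delta$ we use the Bregman divergence
\[
\mathcal D(\pi,\nu)=\sum_{d=0}^K\sum_{Q\in\mathcal Q_d}\frac{\rho_d}{\eta(Q)}\Big(\pi(Q)\log\frac{\pi(Q)}{\nu(Q)}-\pi(Q)+\nu(Q)\Big).
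\]
The remaining parameters are
\[
H=\log(|\mathcal I|/\eps),\qquad\varpi_2=60pKH\varpi_1,\qquad\gamma=\frac1{4\varpi_2L(1+\bar P)}.
\]

\emph{Sampling rule.} Given $\nu\in\Delta$, let $w=\E_\nu y$ and $z=y-w$. For a positive definite matrix $A$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$, take coordinates in an orthonormal eigenbasis and put
\begin{equation}\label{u}
\omega_k=1+\|(A+\sigma_kI)^{-1}z\|,\qquad u_k=\frac{z_k}{\sigma_k\omega_k},\qquad\bar u=u-\E_\nu u.
\end{equation}
By Lemma~\ref{frame}, there is a matrix $A$ such that
\begin{equation}\label{fix}
\operatorname{sym}\E_\nu\big[u\,(A^{-1}z)^T\big]=I.
\end{equation}
All agents select this matrix and its eigenbasis by the same measurable rule. There are $N$ indices $a$. Each has an axis $k(a)$, a feature $\phi_a$ on $\X$ and a polynomial $\chi_a$ on $\mathbb R^p$:
\[
\begin{array}{c|c|c|c}
\text{index }a & k(a) & \phi_a(y) & \chi_a(Z)\\ \hline
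(1,k),\ k\in[p] & k & z_k & Z_k\\
(2,k),\ k\in[p] & k & \lambda^2\sigma_k\bar u_k & Z_k(p+2-\|Z\|^2)\\
(3,k,l),\ k,l\in[p] & \max\{k,l\} & \lambda\min\{\sigma_k,\sigma_l\}\,\bar u_kz_l/\sigma_l & Z_kZ_l-\mathbf 1\{k=l\}
\end{array}
\]
Write $\varsigma_a=\sigma_{k(a)}$. To sample for index $a$, draw $Z$ with independent standard normal coordinates, each clipped to $[-M/\sqrt p,M/\sqrt p]$. Obtain $Z'$ by redrawing coordinate $k(a)$, and set
\[
X=w+\lambda AZ,\qquad X'=w+\lambda AZ'.
\]
Finally, let $\bar\eta=\E_\nu\eta$, $\mu_a=\E_\nu[\eta|\phi_a|]$ and $\beta_a=8\Gamma NLG\mu_a/(\lambda\varsigma_a)$.

\emph{Communication.} A message created at iteration $t$ is \emph{flooded} by having each agent that holds it broadcast it, with its origin and time, during iterations $t,\dots,t+D-1$. Odd and even blocks use separate states, which leaves time for reports to arrive. Algorithm~1 gives the whole procedure, which stops after iteration $T$. Lemmas~\ref{kernel} and \ref{comm} show that it is well defined.

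\begin{algorithm}[ht]
\caption{Distributed Event-Triggered Multiscale Algorithm}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\nu_1=\nu_2$ uniform on $\mathcal I$, and $q_1=q_2=1$.
\FOR{each block $b$, and each agent $i$ in parallel}
\STATE Form the sampling rule of $\nu_b$. Draw a threshold $\tau_i$ uniformly from $[0,LG]$.
\STATE Set $S_i^f=S_i^h=\mathbf 0_N$ and $V_i=0$. Read $\xi_{j,s}$ as $\mathbf 0_N$ whenever $s$ precedes the block.
\FOR{$t\in\mathcal T_b$}
\STATE Draw a uniform index $a$, a sample $(Z,X,X')$ for it, and a fair coin.
\IF{the coin shows heads}
\STATE Play $X$ and query $X'$. Add $2h_{i,t}(X)$ to $V_i$.
\STATE Add $2N\chi_a(Z)(f_{i,t}(X)-f_{i,t}(X'))/(\lambda\varsigma_a)$ to $S^f_{i,a}$, and likewise with $h_{i,t}$ to $S^h_{i,a}$.
\ELSE
\STATE Play $X'$ with probability $\frac12\big(1+\beta_a\chi_a(Z)\frac1n\sum_j\xi_{j,t-D,a}\big)$, and $X$ otherwise. Query the played point again, and discard the feedback.
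\ENDIF
\STATE \textbf{Event-triggering check:} set $\xi_{i,t,a'}=\operatorname{sgn}(S^f_{i,a'})\mathbf 1\{|S^f_{i,a'}|>\tau_i\}$ for all $a'$. If $\xi_{i,t}\ne\xi_{i,t-1}$, flood $\xi_{i,t}$.
\ENDFOR
\STATE Flood the report $(S_i^f,S_i^h,V_i)$.
\STATE \textbf{Update, before block $b+2$:} let $(\Theta^f,\Theta^h,\hat V_b)$ be the average of the $n$ reports, and set
\STATE $\quad\ell_b=\sum_a(\Theta^f_a/q_b+\Lambda\Theta^h_a)\phi_a+\varpi_1L\eta$, a function on $\mathcal I$,
\STATE $\quad\nu_{b+2}=\arg\min_{\nu\in\Delta}\{\langle\ell_b,\nu\rangle+\mathcal D(\nu,\nu_b)\}$, \quad $q_{b+2}=q_b(1+\gamma\hat V_b)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}\label{th1}
Let Assumptions 1 and 2 hold, and let $C\in[T]$ and $\bar P\ge0$. Then Algorithm~1 has broadcast budget $C$. If $y_{[T]}$ is any feasible sequence with $P_T\le\bar P$, then every agent $i$ satisfies
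\begin{align}
\E[\Reg_i(y_{[T]})]&\le2\varpi_2\R(P_T)=\tO\Big(\sqrt{T(1+P_T)}+\frac{(1+P_T)T}C\Big),\label{reg}\\
\E[\CCV_i]&\le32n\varpi_2L(1+\bar P)\log(2T+2)=\tO\Big(\frac{(1+\bar P)T}C\Big).\label{ccv}
\end{align}
The same bounds therefore hold for $\NReg$ and $\NCCV$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{remark}
With $C=T$, the regret is $\tO(\sqrt{T(1+P_T)})$ and the violation is $\tO(1+\bar P)$, which is polylogarithmic for static comparators. The same regret is kept with about $\sqrt{T(1+\bar P)}$ broadcasts, and the violation is then $\tO(\sqrt{T(1+\bar P)})$. The second query has the same law as the decision, so the bounds also hold when both points are charged, as in \cite{Agarwal}.
\end{remark}

\begin{remark}
These rates have costs that the algorithm of \cite{Source} avoids. We have $\varpi_2=\mathcal O(nBp^{15}\log^7(pT/r))$, which we have not tried to optimize. A report has only $\mathcal O(p^2)$ entries, but each agent stores $(pT/r)^{\mathcal O(p)}$ weights and solves \eqref{fix}. Thus no claim of computational efficiency is made. The horizon is known in advance, and the trigger monitors accumulated estimates instead of decisions.
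\end{remark}

\begin{remark}
Several ingredients are borrowed. The multiscale entropy follows \cite{BCLL}, the grid of step-sizes follows \cite{Ader}, and the term $\varpi_1L\eta$ is a correction of the kind used in \cite{CLW}. The multiplier $q_b$ adapts the exponential potential of \cite{Sinha}. Random thresholds go back to \cite{Kalai}, and interleaving against delay to \cite{WO}. Kernel and Gaussian surrogates for convex bandits appear in \cite{BLE,LG}, and \eqref{fix} is a variant of the Lewis position \cite{Lewis}.

Two steps are specific to this paper. The weights \eqref{u} make the surrogate Lipschitz however ill-conditioned $A$ is, which permits a path-length analysis (Lemma~\ref{kernel}). The trigger produces a negative term that cancels the cost of blocking (Lemma~\ref{gain}).
\end{remark}

The next corollary compares Theorem~\ref{th1} with \eqref{old}, with $\Psi$ in the role of $\Psi_T$.
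\begin{corollary}\label{co1}
In Theorem~\ref{th1}, let $1\le\Psi\le T$, $\bar P=\sqrt{\Psi T}$ and $C\ge\sqrt{\Psi T}$. Suppose, as in \cite{Source}, that a common feasible point exists. Then, for feasible sequences of arbitrary path-length,
\[
\E[\Reg_i(y_{[T]})]=\tO\big(\sqrt{\Psi T}+\sqrt{T/\Psi}\,P_T\big),\qquad\E[\CCV_i]=\tO\big(\sqrt{\Psi T}\cdot T/C\big).
\]
\end{corollary}
\begin{proof}
If $P_T\le\bar P$, use \eqref{reg} with $T/C\le\sqrt{T/\Psi}$ and $2\sqrt{T(1+P_T)}\le\sqrt{\Psi T}+\sqrt{T/\Psi}(1+P_T)$. Otherwise, the regret is at most $2T\le2\sqrt{T/\Psi}P_T$. For the violation, apply \eqref{ccv} to a constant feasible sequence.
\end{proof}

We now turn to lower bounds.
\begin{theorem}\label{th2}
Let $n,p\ge2$, $\X=\mathbb B^p$, $C\in[T]$ and $1\le P\le T$, and let the graphs be complete. Consider any algorithm with broadcast budget $C$. It may use shared randomness and messages of any length, and each agent may see its local functions entirely after deciding.
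\begin{enumerate}
\item[(i)] Suppose that $\E[\NReg]\le T/16$ for all feasible sequences with $P_T\le P$, on all instances where the origin is a common feasible point. Then on one such instance
\[\E[\NCCV]\ge\frac T{512}\min\{1,P/C\}.\]
\item[(ii)] There are an instance without constraints and a sequence with $P_T\le P$ such that
\[\E[\NReg]\ge\max\Big\{\frac{\sqrt{TP}}4,\ \frac T{512n}\min\{1,P/C\}\Big\}.\]
\item[(iii)] If $P\le C$ and agent $1$ may broadcast only at $C$ iterations fixed in advance, then $\E[\Reg_2]\ge\frac T{6n}\sqrt{P/C}$ for some instance without constraints and some sequence with $P_T\le P$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
By (i) and (ii), both bounds of Theorem~\ref{th1} are optimal up to the hidden factors for $1\le P_T\le\bar P\le C$. Beyond path-length $C$, the lower bounds are linear in $T$. We do not claim optimality for path-lengths below one or for $p=1$.

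If $\Psi\le T^{1-c}$ for a fixed $c>0$, any algorithm with the regret of Corollary~\ref{co1} meets the hypothesis of (i) for large $T$, with $P=\tilde\Omega(\sqrt{\Psi T})$. Hence the violation in that corollary is also tight.
\end{remark}

\begin{remark}
By (iii), a fixed schedule needs $\Omega(T)$ broadcasts to give every agent regret $\mathcal O(\sqrt{TP})$, for fixed $n$. Event-triggering reaches this regret, up to logarithms, with $\sqrt{TP}$ broadcasts. This separation concerns individual regret, and is not claimed for the network average.
\end{remark}

\section{ANALYTICAL EXAMPLE}
We illustrate the rates analytically and report no simulation. The smallest violation in \eqref{old} is obtained with summable thresholds and $\kappa=1/2$. It is $\mathcal O(T^{3/4})$, with regret $\mathcal O(\sqrt T(1+P_T))$ and up to $T$ broadcasts. With that regret up to logarithms, Corollary~\ref{co1} and Theorem~\ref{th2} give the following values.
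\[
\begin{array}{c|cccc}
\text{broadcast budget} & T & T^{7/8} & T^{3/4} & T^{1/2}\\ \hline
\text{optimal violation, up to logarithms} & T^{1/2} & T^{5/8} & T^{3/4} & T
\end{array}
\]
The obstruction is a half-space whose boundary passes through the origin and tilts back and forth by an angle of order $P/C$, seen by one agent only. Staying at the origin is safe but incurs linear regret. Far from the origin, a comparator can follow $16C$ tilts with path-length $P$, while the other agents cannot be told about most of them.

\section{CONCLUSIONS}
We identified the joint dependence of dynamic regret and constraint violation on the horizon, the path-length and the number of broadcasts, up to factors polynomial in $p$, $n$, $B$ and $\log T$. Under a budget of $C$ broadcasts, each unit of path-length costs about $T/C$ in both metrics. It remains open whether these rates can be attained with computation polynomial in $p$, and what the best dependence on $p$ and on the network is.

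\appendix
\noindent\emph{A. Useful Lemmas}

\begin{lemma}\label{frame}
For every $\nu\in\Delta$, there is $A\succ0$ that satisfies \eqref{fix}, $\sigma_1\le2$, $\E_\nu\|A^{-1}z\|\le p+1$, and $w+\frac1{4\sqrt p}A\mathbb B^p\subseteq\X$.
\end{lemma}
\begin{proof}
For any $A\succ0$ and $k,l\in[p]$, definition \eqref{u} gives
\begin{equation}\label{om}
1+\frac{|z_l|}{\sigma_k+\sigma_l}\le\omega_k\le1+\|A^{-1}z\|,\qquad|u_k|\le2.
\end{equation}
We have $u=\psi(A)z$ for the scalar function $\psi(s)=1/(s+s\|(A+sI)^{-1}z\|)$, which is jointly continuous in $(s,A)$. Hence the left side $\Sigma(A)$ of \eqref{fix} does not depend on the eigenbasis and is continuous in $A$.

The support of $\nu$ is not in a hyperplane, so we can choose $0<\underline\sigma<\min_{\|\mathbf e\|=1}\E_\nu|\langle\mathbf e,z\rangle|/(p+1)$. Let $\mathcal P$ be the Frobenius projection onto the compact convex set $\{\underline\sigma I\preceq A\preceq3I\}$. It acts by clipping eigenvalues. Brouwer's theorem gives a matrix with $A=\mathcal P(A+\Sigma(A)-I)$. An eigenbasis of $A+\Sigma(A)-I$ diagonalizes $A$, and thus also $\Sigma(A)$. The diagonal entries of the latter are
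\[
\Sigma_k=\E_\nu[z_k^2/(\sigma_k^2\omega_k)]\le4/\sigma_k^2.
\]
If $\Sigma_k>1$, the fixed-point equation forces $\sigma_k=3$, which contradicts this bound. So $\Sigma_k\le1$ for all $k$, and \eqref{om} yields
\[
\E_\nu\|A^{-1}z\|-1\le\E_\nu\frac{\|A^{-1}z\|^2}{1+\|A^{-1}z\|}\le\sum_k\Sigma_k\le p.
\]
It follows that $\sigma_k\ge\E_\nu|z_k|/(p+1)>\underline\sigma$. Since $\Sigma_k<1$ would force $\sigma_k=\underline\sigma$, we get $\Sigma_k=1$, and then $\sigma_k\le2$.

For a unit vector $\mathbf e$, we use \eqref{fix}, $\|u\|\le2\sqrt p$ and $\E_\nu z=0$ to obtain
\[
1=\E_\nu[\langle\mathbf e,u\rangle\langle\mathbf e,A^{-1}z\rangle]\le2\sqrt p\,\E_\nu|\langle\mathbf e,A^{-1}z\rangle|=4\sqrt p\,\E_\nu[\langle\mathbf e,A^{-1}z\rangle]_+.
\]
So the support function of $A^{-1}(\X-w)$ is at least $1/(4\sqrt p)$ in every direction, which proves the inclusion.
\end{proof}

For the sampling rule of $\nu$, define the linear functionals
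\[
F(f)=\E f(X),\qquad\theta_a(f)=\frac{\E[\chi_a(Z)(f(X)-f(X'))]}{\lambda\varsigma_a}.
\]
\begin{lemma}\label{kernel}
(i) $X,X'\in\X$ and $|\chi_a(Z)|\le M^3$.

(ii) Each $\phi_a$ is $1$-Lipschitz, $|\phi_a|\le2$ on $\X$, and $\E_\nu|\phi_a|\le2p\varsigma_a$. In particular,
\begin{equation}\label{mu}
\mu_a\le\min\{2\bar\eta,\ 2p\eta^*\varsigma_a\}.
\end{equation}

(iii) For every convex $1$-Lipschitz $f:\X\to\mathbb R$ and every $y\in\X$,
\[
F(f)-f(y)\le\sum_a\theta_a(f)\big(\E_\nu\phi_a-\phi_a(y)\big)+\eps.
\]
\end{lemma}
\begin{proof}
(i) This follows from $\|Z\|,\|Z'\|\le M$, Lemma~\ref{frame} and $p+2\le M^2$.

(ii) Since $\omega_k$ is $\sigma_k^{-1}$-Lipschitz, $\|\nabla u_k\|\le(1+|u_k|)/(\sigma_k\omega_k)\le3/(\sigma_k\omega_k)$ for $z\ne0$. Thus features of the first two types are $1$-Lipschitz. For the third type, $\varsigma_a/(\sigma_k\sigma_l)\le2/(\sigma_k+\sigma_l)$ and $|\bar u_k|\le4$, so \eqref{om} gives
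\[
\|\nabla\phi_a\|\le\lambda\frac{\varsigma_a}{\sigma_l}\Big(4+\frac{3|z_l|}{\sigma_k\omega_k}\Big)\le10\lambda\le1.
\]
The other bounds follow from $|\bar u_k|\le4$, $|z_l|\le2$, $\sigma_k\le2$, $\lambda\le1/12$ and $\E_\nu|z_l|\le(p+1)\sigma_l$.

(iii) Extend $f$ to a convex $1$-Lipschitz function on $\mathbb R^p$ by $x\mapsto\min_{x'\in\X}\{f(x')+\|x-x'\|\}$. We first take $Z,Z'$ without clipping. Put $\tilde f(Z)=f(w+\lambda AZ)$, $\zeta=A^{-1}z/\lambda$ and $v=\lambda\bar u$, so that $\tilde f(\zeta)=f(y)$ and $\|v\|\le1/M$. By convexity and the Lipschitz bound, almost surely
\[
0\le\operatorname{gap}(Z):=f(y)-\tilde f(Z)-\langle\nabla\tilde f(Z),\zeta-Z\rangle\le2\|y-X\|\le4(1+\|Z\|).
\]
Gaussian integration by parts states that $\E\langle\nabla\tilde f,\Phi\rangle=\E[\tilde f\cdot(\langle Z,\Phi\rangle-\operatorname{div}\Phi)]$ for polynomial vector fields $\Phi$. Taking $\Phi=(1+\langle v,Z\rangle)(\zeta-Z)$ gives
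\begin{equation}\label{ibp}
f(y)-\E[\mathcal K(y,Z)\tilde f(Z)]=\E[(1+\langle v,Z\rangle)\operatorname{gap}(Z)],
\end{equation}
where
\begin{align*}
\mathcal K(y,Z)&=1+p-\|Z\|^2+\langle\zeta,Z\rangle+\langle v,Z\rangle(p+2-\|Z\|^2)+v^T(ZZ^T-I)\zeta\\
&=1+p-\|Z\|^2+\sum_a\frac{\phi_a(y)\chi_a(Z)}{\lambda\varsigma_a}.
\end{align*}
Since $\E_\nu\zeta=\E_\nu v=0$ and $\operatorname{sym}\E_\nu[v\zeta^T]=I$, we have $\E_\nu\mathcal K(\cdot,Z)=1$ for every $Z$. Moreover, $\chi_a$ has mean zero in coordinate $k(a)$ when the other coordinates are fixed, so $\E[\chi_a(Z)f(X')]=0$. Therefore
\[
\E[\mathcal K(y,Z)\tilde f(Z)]=F(f)+\sum_a\theta_a(f)\big(\phi_a(y)-\E_\nu\phi_a\big),
\]
with $F$ and $\theta_a$ computed without clipping.

Let $\mathcal B$ be the event that one of the $p+1$ normal variables exceeds $M/\sqrt p$ in absolute value. Then $\Pr(\mathcal B)\le2(p+1)(pT)^{-c_0^2/2}$. Outside $\mathcal B$, clipping changes nothing, and the integrand on the right of \eqref{ibp} is nonnegative. On $\mathcal B$, that integrand is at least $-4(1+\|Z\|)^2$, and clipping changes $f(X)$ by at most $\|Z\|$. With or without clipping, the integrand of $\theta_a$ is bounded by the corresponding value of $|\chi_a(Z)||Z_{k(a)}-Z'_{k(a)}|$. As $|\phi_a|\le2$, the total error is at most an absolute constant times
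\[
p^3\,\E[(1+\|Z\|+\|Z'\|)^4\mathbf 1_{\mathcal B}]=\mathcal O\big(p^5\sqrt{\Pr(\mathcal B)}\big).
\]
This is at most $\eps$ for a large enough absolute constant $c_0$.
\end{proof}

Define the potential
\[
W(\pi,\nu)=\sum_{d=0}^K\sum_{Q\in\mathcal Q_d}\frac{\rho_d}{\eta(Q)}\Big(\nu(Q)+\pi(Q)\log\frac1{\nu(Q)}\Big).
\]
For $\eta_0\in\mathcal H$ and $y\in\X$, let $\pi[\eta_0,y]\in\Delta$ be the following law. With probability $1-\eps$, take step-size $\eta_0$ and a string drawn from $\pi_y$. Otherwise, take a uniform expert.

\begin{lemma}\label{mirror}
Let $\pi,\nu\in\Delta$.

(i) $0\le W(\pi,\nu)\le32\sqrt pH\varpi_1\R(0)$, and $y\mapsto W(\pi[\eta_0,y],\nu)$ is $(8pKH/\eta_0)$-Lipschitz.

(ii) Let $\ell=\sum_a\Theta_a\phi_a+\varpi_1L\eta$ with $\eta^*\sum_a|\Theta_a|\le1$, and let $\nu^+$ minimize $\langle\ell,\cdot\rangle+\mathcal D(\cdot,\nu)$ over $\Delta$. Then
\[
\langle\ell,\nu-\pi\rangle\le W(\pi,\nu)-W(\pi,\nu^+)+\frac\Gamma2\sum_a\mu_a\Theta_a^2+\frac12\varpi_1L\bar\eta.
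\]
\end{lemma}
\begin{proof}
(i) The first claim follows from $\log(1/\nu(Q))\in[0,H]$, $H\ge1$, $\sum_d\rho_d\le8\sqrt p$ and $1/\eta\le2\varpi_1\R(0)$. For the second, round $y$ and $y'$ with the same variables $U_d$. The first $d$ entries of the two strings differ with probability at most $2^{d+1}\sqrt p\|y-y'\|$. So each level $d\ge1$ changes by at most $8pH\|y-y'\|/\eta_0$, and level $0$ does not change.

(ii) The optimality of $\nu^+$ and the three-point identity for Bregman divergences give
\[
\langle\ell,\nu-\pi\rangle\le\mathcal D(\pi,\nu)-\mathcal D(\pi,\nu^+)+\big[\langle\ell,\nu-\nu^+\rangle-\mathcal D(\nu^+,\nu)\big].
\]
The first difference equals $W(\pi,\nu)-W(\pi,\nu^+)$. To bound the bracket, write $\phi_a=\sum_{d=0}^K\phi_a^d$, where
\[
\phi_a^0=\E_\nu[\phi_a|\mathcal Q_0],\qquad\phi_a^d=\E_\nu[\phi_a|\mathcal Q_d]-\E_\nu[\phi_a|\mathcal Q_{d-1}].
\]
Lemma~\ref{kernel}(ii) gives $|\phi_a^d|\le\rho_d$. Since $\eta$ is constant on every cell, $\E_\nu[\eta|\phi_a^d|]\le2\mu_a$.

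Put $\ell^d=\sum_a\Theta_a\phi_a^d+\mathbf 1\{d=0\}\varpi_1L\eta$. This function is constant on the cells of $\mathcal Q_d$, and $\eta\ell^d/\rho_d\ge-1$. For $x\ge-1$ and $s,s'>0$, maximizing over $s'$ shows that
\[
x(s-s')-\big(s'\log(s'/s)-s'+s\big)\le s(e^{-x}-1+x)\le sx^2.
\]
Apply this in each cell with $x=\eta\ell^d/\rho_d$, $s=\nu(Q)$ and $s'=\nu^+(Q)$. The bracket is then at most
\[
\sum_{d=0}^K\frac{\E_\nu[\eta(\ell^d)^2]}{\rho_d}\le4N(K+1)\sum_a\mu_a\Theta_a^2+\frac2{\rho_0}(\varpi_1L\eta^*)^2\bar\eta.
\]
The claim follows because $\rho_0\ge4$ and $\varpi_1L\eta^*\le1\le\varpi_1L$.
\end{proof}

\begin{lemma}\label{comm}
Algorithm~1 is well defined and has broadcast budget $C$. At each iteration, at most one coordinate of $S_i^f$ changes, by at most $G$. The same holds for $S_i^h$.
\end{lemma}
\begin{proof}
The increments are bounded by $G$ because $|\chi_a|\le M^3$ and $\|X-X'\|\le2M\lambda\varsigma_a$. By \eqref{par} and \eqref{mu}, $\beta_aM^3\le8p\Gamma NG^2L\eta^*\le1$. So the probabilities in the algorithm lie in $[0,1]$.

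Until a flooded message has reached everyone, it gains a holder in every $B$ consecutive iterations. Hence a message created at $t$ is known to all before iteration $t+D$. Since $L\ge D$, all signals and reports arrive before they are used, and the agents compute the same states.

Given the past before a block, the sums in that block do not depend on its thresholds or signals. Condition on these sums. At a given iteration, the values of $\tau_i$ that cause an event form a set of length at most $G$, so the event has probability at most $1/L$. Counting reports as well, messages are created at no more than $(n+1)T/L$ iterations in expectation. Each such iteration causes broadcasts during at most $D$ iterations, and $(n+1)DT/L\le C$.
\end{proof}

For the analysis, complete the last block with zero functions and a constant comparator. Let $\E_b$ denote expectation given the past before block $b$. Within that block, $F$, $\theta_a$, $\mu_a$ and $\bar\eta$ refer to $\nu_b$, and sums over $t$ range over $\mathcal T_b$. By construction,
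\begin{equation}\label{unb}
\E_b\Theta_a^f=\sum_t\theta_a(f_t),\qquad\E_b\Theta_a^h=\sum_t\theta_a(h_t),\qquad\bar V_b:=\E_b\hat V_b=\sum_tF(h_t).
\end{equation}

\begin{lemma}\label{gain}
For every block $b$ and agent $i$,
\begin{align}
\sum_t\E_bf_t(x_{i,t})&\le\sum_tF(f_t)-\Gamma\sum_a\mu_a\E_b(\Theta_a^f)^2+\frac12\varpi_1L\bar\eta,\label{g1}\\
\Gamma\Lambda^2\sum_a\mu_a\E_b(\Theta_a^h)^2&\le\frac\Lambda2\bar V_b,\label{g2}\\
\sum_t\E_b\|[g_t(x_{i,t})]_+\|&\le2n\bar V_b.\label{g3}
\end{align}
\end{lemma}
\begin{proof}
Write $\theta_{a,t}=\theta_a(f_t)$, so that $|\theta_{a,t}|\le G$. The threshold $\tau_j$ is uniform on $[0,LG]$ and independent of $S_j^f$, whose coordinates lie in $[-LG,LG]$. Averaging over the thresholds and then over the sums gives
\[
\E_b\frac1n\sum_j\xi_{j,t-D,a}=\frac1{LG}\sum_{s\in\mathcal T_b,\,s\le t-D}\theta_{a,s}.
\]
Playing $X'$ with probability $(1+x)/2$, and $X$ otherwise, has mean loss
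\[
\tfrac12\big(f_t(X)+f_t(X')\big)-\tfrac x2\big(f_t(X)-f_t(X')\big).
\]
The draws at iteration $t$ are independent of earlier signals, and tails with index $a$ has probability $1/(2N)$. By the definition of $\beta_a$,
\begin{equation}\label{trend}
\E_bf_t(x_{i,t})=F(f_t)-2\Gamma\sum_a\mu_a\,\theta_{a,t}\sum_{s\in\mathcal T_b,\,s\le t-D}\theta_{a,s}.
\end{equation}
At most $(2D-1)L$ ordered pairs in the block have $|s-t|<D$. Also, $\Theta_a^f$ is a sum of $L$ conditionally independent terms bounded by $G$, so its variance is at most $LG^2$. Therefore
\[
2\sum_{s\le t-D}\theta_{a,s}\theta_{a,t}\ge\Big(\sum_t\theta_{a,t}\Big)^2-(2D-1)LG^2\ge\E_b(\Theta_a^f)^2-2DLG^2.
\]
Summing \eqref{trend} over $t$ and using $\sum_a\mu_a\le2N\bar\eta$ proves \eqref{g1}.

Next, $|\Theta_a^h|\le LG$. Nonnegativity gives $|h_{j,t}(X)-h_{j,t}(X')|\le h_{j,t}(X)+h_{j,t}(X')$, so
\[
\varsigma_a\E_b|\Theta_a^h|\le(2M^3/\lambda)\bar V_b\le G\bar V_b.
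\]
By \eqref{mu}, the left side of \eqref{g2} is at most $2p\Gamma NG^2L\eta^*\Lambda^2\bar V_b$. By \eqref{par}, this is at most $\Lambda\bar V_b/2$.

Finally, $\|[g_t(x_{i,t})]_+\|\le n(h_t(X)+h_t(X'))$, which gives \eqref{g3}.
\end{proof}

\noindent\emph{B. Proof of Theorem \ref{th1}}

If $L>T$, the trivial bounds $\Reg_i\le2T$ and $\CCV_i\le2nT$ suffice. So let $L\le T$. Lemma~\ref{comm} gives the budget.

Fix an agent $i$ and a feasible sequence with path-length $P=P_T\le\bar P$. Choose $\eta_0\in\mathcal H$ with $\alpha(P)/2\le\varpi_1\eta_0\le\alpha(P)$. Let $y^b$ be the first comparator in block $b$, let $P^b$ be the path-length inside that block, and put
\[
\pi_b=\pi[\eta_0,y^b],\qquad R_b=\sum_{t\in\mathcal T_b}\big(\E_bf_t(x_{i,t})-f_t(y_t)\big).
\]

($\mathbf i$) \emph{One block.} For $t\in\mathcal T_b$, we have $\E_{\pi_b}\|y(e)-y_t\|\le P^b+3\eps$ and $h_t(y_t)=0$. Apply Lemma~\ref{kernel}(iii) to $f_t$ and $h_t$ at $y(e)$, and average over $e\sim\pi_b$. Using \eqref{unb} and $1/q_b\le1\le\Lambda$, we get
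\begin{equation}\label{low}
\E_b\langle\ell_b,\nu_b-\pi_b\rangle\ge\frac1{q_b}\sum_t\big(F(f_t)-f_t(y_t)\big)+\Lambda\bar V_b+\varpi_1L\bar\eta-\delta_b,
\end{equation}
where $\delta_b=2\Lambda L(P^b+4\eps)+\varpi_1L(\eta_0+\eps\eta^*)$.

The coefficients $\Theta_a=\Theta_a^f/q_b+\Lambda\Theta_a^h$ satisfy
\[
\eta^*\sum_a|\Theta_a|\le2\eta^*\Lambda LG=\frac{2G}{\varpi_1}\le1,\qquad\frac{\Theta_a^2}2\le\frac{(\Theta_a^f)^2}{q_b}+\Lambda^2(\Theta_a^h)^2.
\]
Put $d_b=W(\pi_b,\nu_b)-W(\pi_b,\nu_{b+2})$. Lemma~\ref{mirror}(ii), \eqref{g1} and \eqref{g2} give
\[
\E_b\langle\ell_b,\nu_b-\pi_b\rangle\le\E_bd_b+\frac1{q_b}\sum_t\big(F(f_t)-\E_bf_t(x_{i,t})\big)+\frac\Lambda2\bar V_b+\varpi_1L\bar\eta.
\]
Compare this with \eqref{low} and multiply by $q_b$, which is determined before the block. The result is
\begin{equation}\label{one}
R_b+\frac\Lambda2q_b\bar V_b\le\E_b[q_b(d_b+\delta_b)].
\end{equation}

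($\mathbf{ii}$) \emph{Summation.} From now on, sums run over the blocks of one parity. There are at most $T/L$ of them. Let $q$ be the multiplier of that parity after its last update. Since $\Lambda L=1/\alpha(\bar P)\le1/\alpha(P)$,
\[
\sum_b\delta_b\le\frac{2P}{\alpha(P)}+8\Lambda T\eps+T\alpha(P)+T\eps\le12\R(P).
\]
For consecutive blocks of this parity, Lemma~\ref{mirror}(i) gives
\[
d_b\le W(\pi_b,\nu_b)-W(\pi_{b+2},\nu_{b+2})+\frac{8pKH}{\eta_0}\|y^{b+2}-y^b\|.
\]
For the last block, $d_b\le W(\pi_b,\nu_b)$. The multipliers are nondecreasing, so summation by parts gives, on every sample path,
\[
\sum_bq_b(d_b+\delta_b)\le q\Big(32\sqrt pH\varpi_1\R(0)+\frac{8pKHP}{\eta_0}+12\R(P)\Big)\le q\,\varpi_2\R(P).
\]
The update of $q_b$ gives $\gamma\,\E\sum_bq_b\bar V_b=\E q-1$. Moreover, $\Lambda/(2\gamma)=2\varpi_2\R(\bar P)$. Summing \eqref{one} therefore yields
\[
\E\sum_bR_b+2\varpi_2\R(\bar P)(\E q-1)\le\varpi_2\R(P)\,\E q.
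\]
Since $\R(P)\le\R(\bar P)$ and $q\ge1$, it follows that
\begin{equation}\label{end}
\E\sum_bR_b+\varpi_2\R(\bar P)(\E q-1)\le\varpi_2\R(P).
\end{equation}
Dropping the second term and adding the two parities proves \eqref{reg}.

($\mathbf{iii}$) \emph{Violation.} Since $\sum_bR_b\ge-2T$, inequality \eqref{end} gives $\E q\le2T+2$. Also $\gamma\hat V_b\le4\gamma L\le1$, so $\log q\ge\frac\gamma2\sum_b\hat V_b$. By Jensen's inequality,
\[
\E\sum_b\bar V_b\le\frac2\gamma\log(2T+2)=8\varpi_2L(1+\bar P)\log(2T+2).
\]
Adding the two parities and applying \eqref{g3} proves \eqref{ccv}.\hfill$\square$

\medskip
\noindent\emph{C. Proof of Theorem \ref{th2}}

In each construction, $[T]$ is cut into intervals that carry independent uniform signs, drawn before play. Let $\zeta_t$ be the sign at iteration $t$. A lower bound on average over the signs holds for at least one fixed choice of them. We write $x^{(1)},x^{(2)}$ for the first two coordinates of $x$. Unspecified functions and coordinates are zero.

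($\mathbf i$) Use $J=\min\{T,16C\}$ intervals of length at most $2T/J$, and put $\delta=\frac14\min\{1,P/J\}$. Only the functions of agent $1$ will depend on the signs.

Fix the randomness of the algorithm and the signs before a given interval. Call the interval \emph{quiet} if $J=T$, or if agent $1$ stays silent throughout it under both values of its sign. Quietness does not depend on that sign. In a quiet interval, the decisions of the agents $i\ge2$ do not depend on it either. This accounts for any information conveyed by silence.

In an interval that is not quiet, agent $1$ broadcasts with conditional probability at least $1/2$. So there are at most $2C$ such intervals in expectation. The set $\mathcal U$ of iterations in quiet intervals therefore satisfies
\begin{equation}\label{quiet}
\E|\mathcal U|\ge3T/4.
\end{equation}

Now take $f_{i,t}(x)=-x^{(1)}$ for all $i$, and
\[
g_{1,t}(x)=\tfrac12\big(\delta x^{(1)}-\zeta_tx^{(2)}\big),\qquad y_t=(1,\delta\zeta_t)/\sqrt{1+\delta^2}.
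\]
The origin is a common feasible point. The sequence $y_{[T]}$ is feasible, with $P_T\le2\delta J\le P$ and $y_t^{(1)}\ge15/16$. The regret hypothesis thus gives $\E\frac1n\sum_{i,t}(1-x_{i,t}^{(1)})\le T/8$, and every summand is nonnegative. With \eqref{quiet} and $(n-1)/n\ge1/2$, we obtain
\[
\E\frac1n\sum_{i\ge2}\sum_{t\in\mathcal U}x_{i,t}^{(1)}\ge\frac{3T}8-\frac T8=\frac T4.
\]
For $i\ge2$, we have $\E[\mathbf 1\{t\in\mathcal U\}\zeta_tx_{i,t}^{(2)}]=0$. Hence
\[
\E[\NCCV]\ge\E\frac1n\sum_{i\ge2}\sum_{t\in\mathcal U}g_{1,t}(x_{i,t})\ge\frac{\delta T}8\ge\frac T{512}\min\{1,P/C\}.
\]

($\mathbf{ii}$) With the same intervals, take instead $f_{1,t}(x)=|x^{(2)}-\delta\zeta_t|$ and $y_t=(0,\delta\zeta_t)$. All losses are nonnegative, the comparator has loss zero, and $P_T\le P$. At a quiet iteration, an agent $i\ge2$ has global loss at least $\delta/n$ on average over the sign. By \eqref{quiet}, $\E[\NReg]\ge3\delta T/(8n)$, which gives the second term of the maximum.

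For the first term we use the standard random-sign argument; see \cite{Ader,Wan}. Split $[T]$ into $k=\lceil P/2\rceil$ segments of length at least $T/(2k)$. Refine segment $j$ into $J_j$ intervals, where $\sum_jJ_j\le J$ for a number $J$ specified below. On each segment, let $y_t=(\pm1,0)$ be constant, with sign opposite to that of the sum of the $\zeta_t$ over the segment. Then $P_T\le2(k-1)\le P$.

Khintchine's inequality states that a sum $\sum_l\pm a_l$ with independent uniform signs has mean absolute value at least $(\sum_la_l^2/2)^{1/2}$. Together with the Cauchy--Schwarz and Jensen inequalities, it gives
\begin{equation}\label{kh}
-\E\sum_{t=1}^T\zeta_ty_t^{(1)}\ge\sum_{j=1}^k\frac T{2k\sqrt{2J_j}}\ge\frac T{2\sqrt2}\sqrt{\frac kJ}\ge\frac T4\sqrt{\frac PJ}.
\end{equation}
Take intervals of length one, so that $J=T$, and let $f_{i,t}(x)=\zeta_tx^{(1)}$ for all $i$. Every agent has expected loss zero, so \eqref{kh} gives $\E[\NReg]\ge\sqrt{TP}/4$.

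($\mathbf{iii}$) Refine the same segments by cutting after each scheduled iteration. This gives at most $C+k\le2C$ intervals. Let $f_{1,t}(x)=\zeta_tx^{(1)}$. The decisions of agent $2$ in an interval are independent of its sign, so that agent has expected loss zero. Inequality \eqref{kh} with $J=2C$ gives
\[
\E[\Reg_2]\ge\frac T{4n}\sqrt{\frac P{2C}}\ge\frac T{6n}\sqrt{\frac PC}.\tag*{$\square$}
\]

\end{document}
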